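# ON THE SHARP REGULARITY OF CONSTRAINED OPTIMAL CONTROLS IN A LINEAR-QUADRATIC PROBLEM WITH CAPUTO DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is a linear-quadratic problem for a Caputo system of order $\alpha\in(0,1)$. The energy of a control is the squared $L^2$ norm of its derivative of order $1-\alpha$, the tracked function is locally Hölder continuous, and the control takes values in a closed convex set $M\ni0$. We begin with a maximum principle, which is a vector-valued obstacle problem for the one-dimensional fractional Laplacian, and show that the optimal control is locally Lipschitz in the open time interval. Then, for polyhedra and for compact convex sets with corners, we prove that it is locally of class $C^{1,\sigma}$ there, with $\sigma=1-\alpha-\frac1\pi\arcsin(\kappa\sin\pi\alpha)$. Here $-\kappa$ is the cosine of the widest obtuse corner of $M$, and $\kappa=0$ if there is none. Lastly, for every polyhedron other than a subspace, we construct a problem with smooth data in which this exponent is attained.

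**Keywords:** Caputo derivative, linear-quadratic problem, control constraints, maximum principle, vector-valued fractional obstacle problem, optimal regularity.

**Mathematics Subject Classification:** 26A33, 35R11, 49J40, 49K15, 49N60.

## 1. INTRODUCTION

Let $\alpha\in(0,1)$, $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. We deal with the control system

$$\begin{cases}{}^CD^\alpha_{a+}x(t)=Ax(t)+Bu(t),\quad t\in[a,b]\text{ a.e.},\\ x(a)=0,\end{cases}\tag{1.1}$$

the performance index

$$J(u)=\frac12|x_u(b)-c|^2+\frac12\|x_u-y\|^2_{L^2}+\frac12\|D^{1-\alpha}_{a+}u\|^2_{L^2},\qquad u\in I^{1-\alpha}_{a+}(L^2),\tag{1.2}$$

and the constraint

$$u(t)\in M,\quad t\in[a,b]\text{ a.e.}\tag{1.3}$$

Here $x_u$ solves (1.1), and $I^\mu_{a+},I^\mu_{b-},D^\mu_{a+},D^\mu_{b-}$ are the Riemann-Liouville integrals and derivatives. Throughout, $c\in\mathbb R^n$, the function $y\in L^2$ is locally Hölder continuous on $(a,b)$, and $M\subset\mathbb R^m$ is a closed convex set containing $0$.

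Problem (1.1)–(1.2) was introduced, for $\alpha>\frac12$, by Idczak and Walczak [16] as a tool for studying controllability with an energy cost. Their space of controls makes the trajectories absolutely continuous. The constraint treated in [16], however, is $D^{1-\alpha}_{a+}u(t)\in M$. If the control itself is constrained, as it is for a saturating actuator, the optimality condition becomes a nonlocal free boundary problem.

Our aim is to find how smooth the optimal control $u_*$ is in this case. The answer depends on the corners of $M$. Consider the angles between two vectors of a tangent cone of $M$, measured after the lines contained in that cone have been factored out. Let $\vartheta$ be their supremum and let $\kappa(M)=\max(0,-\cos\vartheta)$. For a polygon, $\vartheta$ is the largest interior angle. Our main result says that, if $M$ is a polyhedron or a compact convex set with corners (see Section 2), then

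$$u_*\in C^{1,\sigma}_{loc}(a,b),\qquad \sigma=1-\alpha-\frac1\pi\arcsin\big(\kappa(M)\sin\pi\alpha\big).\tag{1.4}$$

The material is arranged in the following way. In Section 3 we obtain existence and a maximum principle. In Section 4 we show that, for every $M$, the control $u_*$ is locally Lipschitz, and locally of class $C^{1,1-2\alpha}$ if $\alpha<\frac12$. Sections 5–7 contain the proof of (1.4). In Section 8 we show that, for every polyhedron other than a subspace, the exponent $\sigma$ is attained with $A=0$, $B=I$ and a smooth $y$. We also show that, for $\alpha>\frac12$ and a general $M$, the control need not be $C^1$. The behaviour at $a$ and $b$ is not studied.

Optimality conditions for fractional control problems go back to Agrawal [1], and maximum principles under constraint (1.3) can be found in [4, 18]. The costs considered there contain no derivative of the control.

The closest results belong to the theory of the obstacle problem for $(-\Delta)^s$, where in our case $s=1-\alpha$. For scalar functions the optimal class is $C^{1,s}$. For $s=\frac12$ this is due to Richardson [20] in one variable and to Athanasopoulos and Caffarelli [3] in several. For all $s$ it is due to Caffarelli, Salsa and Silvestre [7], following [23]; see also [6] for less regular obstacles. When $M$ is an interval or a box, (1.4) follows from these results and our maximum principle.

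Vector-valued problems have been studied for a half-space constraint in elasticity [2], for smooth obstacles at the free boundary of a harmonic map [10], and for the local Dirichlet energy [12, 19]. For $s=\frac12$ and a planar wedge of angle $\vartheta\ge\pi/2$, the number $1+\sigma=2-\vartheta/\pi$ is the classical exponent of the conformal map of a half-plane onto the exterior of the wedge. We know of no earlier result giving the optimal regularity for fractional energies and constraint sets with corners.

The proof uses neither an extension to the half-plane nor a monotonicity formula. We subtract from the fractional Laplacian a weighted average of itself. This produces an operator with a comparison principle adapted to functions with values in a cone. The argument is specific to one independent variable.

## 2. PRELIMINARIES

We put $s=1-\alpha$ and $t_\pm=\max(\pm t,0)$. The letter $C$ denotes constants that may change from line to line.

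The tangent cone of a closed convex set $M$ at $z\in M$ is denoted by $T_M(z)$. A vector $\lambda$ is an *inner normal* to $M$ at $z$ if $\lambda\cdot(w-z)\ge0$ for all $w\in M$. A closed convex cone $K$ is the orthogonal sum of the subspace $\operatorname{lin}K=K\cap(-K)$ and the cone $K_0=K\cap(\operatorname{lin}K)^\perp$. We call $K$ *pointed* if $\operatorname{lin}K=\{0\}$.

Let $\kappa_0(K)$ be the least $\kappa\ge0$ such that

$$v\cdot w\ge-\kappa|v||w|\quad\text{for all }v,w\in K_0.$$

Since $K_0$ is pointed, $\kappa_0(K)<1$. We define

$$\kappa(M)=\sup_{z\in M}\kappa_0(T_M(z)).$$

For an invertible matrix $Q$,

$$\kappa_0(QK)\le\kappa_0(K)+C|Q-I|.\tag{2.1}$$

Indeed, the angles in $K_0$ are those in $\mathbb R^m/\operatorname{lin}K$. The map induced by $Q$ between the quotient spaces has norm at most $|Q|$, and its inverse has norm at most $|Q^{-1}|$.

We call $M$ a *convex set with corners* if every $z\in M$ has an open neighbourhood $V$, a $C^3$ diffeomorphism $F:V\to F(V)\subset\mathbb R^m$ with $F(z)=0$, and a polyhedral cone $K$ such that $F(M\cap V)=K\cap F(V)$. Polyhedra are examples. So are convex sets defined by finitely many $C^3$ inequalities whose active gradients are linearly independent. A polyhedron has finitely many tangent cones, so $\kappa(M)<1$ for polyhedra. By (2.1), the same holds for compact convex sets with corners.

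Let $L$ be the operator with Fourier symbol $|\xi|^{2s}$ and let $\mathcal E$ be its bilinear form:

$$Lu(t)=c_s\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{u(t)-u(\tau)}{|t-\tau|^{1+2s}}d\tau,\qquad \mathcal E(u,v)=\frac{c_s}2\iint\frac{(u(t)-u(\tau))\cdot(v(t)-v(\tau))}{|t-\tau|^{1+2s}}dt\,d\tau,$$

where $c_s=\Gamma(1+2s)\sin(\pi s)/\pi$. The distribution $Lu$ is defined whenever $\|u\|_*=\int|u(t)|(1+|t|)^{-1-2s}dt$ is finite. The next lemma collects standard facts (see [11, Chapter 2], [21, Theorem 1.1], [23, Section 2]).

**Lemma 2.1.** *Let $\|u\|_*<\infty$ and let $\Omega$ be an open interval.*

(i) *If $u$ is smooth on $\Omega$, so is $Lu$. If $u=0$ on $(-2,2)$, then $|(Lu)'|\le C\int|u(t)||t|^{-2-2s}dt$ on $(-1,1)$.*

(ii) *If $Lu\in L^\infty_{loc}(\Omega)$, then $u$ is continuous on $\Omega$. If also $s>\frac12$, then $u\in C^{1,2s-1}_{loc}(\Omega)$.*

(iii) *If $Lu$ is constant on $(-1,1)$, then $|u''|\le C\|u\|_*$ on $[-\frac12,\frac12]$.*

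Suppose that $u$ is bounded and $|u(t)-u(0)|\le N(1+|t|)^{1+s}$. By *truncating* $u$ we mean multiplying $u-u(0)$ by a fixed cut-off function equal to $1$ on $[-2,2]$. The result is bounded by $CN$. By (i), $Lu$ changes on $(-1,1)$ by a function with Lipschitz constant at most $CN$.

Put

$$S(\beta)=\frac{\sin\pi(\beta-s)}{\sin\pi s},\qquad d(\beta)=\frac{\sin\pi s}{\pi}\Gamma(1+\beta)\Gamma(2s-\beta).$$

Note that $d>0$ on $(s,2s)$ and $d<0$ on $(2s,1+2s)$.

**Lemma 2.2.** *Let $s<\beta<1+2s$, $\beta\ne2s$ and $R>0$. Then, on $(-R,R)$,*

$$L\big(t_+^\beta\mathbf 1_{t<R}\big)=-d(\beta)\big(S(\beta)t_+^{\beta-2s}+t_-^{\beta-2s}\big)+\frac{c_sR^{\beta-2s}}{2s-\beta}+c_s\int_R^\infty\tau^\beta\big((\tau-t)^{-1-2s}-\tau^{-1-2s}\big)d\tau.$$

*The last term is smooth and tends to $0$ locally uniformly as $R\to\infty$.*

*Proof.* The Fourier transform of $t_\pm^\beta$ is $\Gamma(1+\beta)(\pm i\xi+0)^{-1-\beta}$ (see [13]). For $\beta<2s$, it follows that $L(t_+^\beta)$ is the first term on the right. The other two terms add up to $-L(t^\beta\mathbf 1_{t>R})$. Both sides are analytic in $\beta$ for $s<\operatorname{Re}\beta<1+2s$, $\beta\neq2s$, which gives the general case. □

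The idea of the next lemma comes from [8, Lemma 3.3].

**Lemma 2.3.** *Let $z:\mathbb R\to\mathbb R$ be bounded and continuous, with $Lz$ bounded near $t_1$. Suppose that $z-\psi$ has a local maximum at $t_1$ for some $\psi$ of class $C^2$ near $t_1$. Then the principal value $Lz(t_1)$ exists and is at most $\operatorname{ess\,lim\,sup}_{t\to t_1}Lz(t)$.*

*Proof.* We may assume that the maximum is strict. Let $Lz\le N$ near $t_1$, and let $z_\varepsilon$ be mollifications of $z$. For small $\delta$, the maximum points $t_\varepsilon$ of $z_\varepsilon-\psi$ on $[t_1-2\delta,t_1+2\delta]$ tend to $t_1$. Hence

$$N\ge Lz_\varepsilon(t_\varepsilon)\ge-C\delta^{2-2s}+c_s\int_{|h|>\delta}\frac{z_\varepsilon(t_\varepsilon)-z_\varepsilon(t_\varepsilon+h)}{|h|^{1+2s}}dh.$$

Let $\varepsilon\to0$ and then $\delta\to0$. The second limit exists by monotone convergence, because $2z(t_1)-z(t_1+h)-z(t_1-h)\ge-Ch^2$. □

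We also need a pointwise form of the Schauder estimate.

**Lemma 2.4.** *Let $1<\gamma\le1+s$ and $1-s<\nu<1$. Suppose that $w$ is bounded and continuous, $|w(t)-w(0)|\le N(1+|t|)^\gamma$ on $\mathbb R$, and $|Lw(t)-f_0|\le N|t|^\nu$ on $(-1,1)$ for some constant $f_0$. Then $|w(t)-w(0)-\ell t|\le CN|t|^\gamma$ on $\mathbb R$ for some $\ell$ with $|\ell|\le CN$. The constant $C$ does not depend on $f_0$.*

*Proof.* It suffices to consider $|t|\le\frac12$, so we may truncate $w$. Let $\mathcal G$ be the fundamental solution of $L$, a multiple of $|t|^{2s-1}$ or, for $s=\frac12$, of $\log|t|$. For $r=2^{-j}$, $j\ge0$, let $w_j$ be the convolution of $\mathcal G$ with $(Lw-f_0)\mathbf 1_{r/2\le|t|<r}$. By scaling, $|w_j'(0)|\le CNr^{2s+\nu-1}$ and

$$|w_j(t)-w_j(0)-w_j'(0)t|\le CNr^{2s+\nu}\min\big(|t/r|^2,|t/r|\big)\le CNr^{2s+\nu-\gamma}|t|^\gamma.$$

These bounds are summable, since $2s+\nu>\gamma$. Lemma 2.1(iii) applies to $w-\sum_jw_j$. □

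Finally, let $M$ be closed and convex, $\Omega$ an open interval and $f\in L^\infty(\Omega,\mathbb R^m)$. A *solution of the obstacle problem* for $M$ on $\Omega$, with forcing $f$, is a bounded continuous function $u:\mathbb R\to\mathbb R^m$ such that $u(\Omega)\subset M$ and

$$Lu=\lambda+f\ \text{ on }\Omega,\tag{2.2}$$

where $\lambda\in L^\infty(\Omega,\mathbb R^m)$ and $\lambda(t)$ is an inner normal to $M$ at $u(t)$ for a.e. $t\in\Omega$.

## 3. EXISTENCE OF A SOLUTION AND MAXIMUM PRINCIPLE

Let $H=I^s_{a+}(L^2)$, with the norm $\|D^s_{a+}u\|_{L^2}$. By [16, Sections 2 and 3], for every $\alpha\in(0,1)$ the map $u\mapsto x_u$ is linear and bounded from $H$ to $H^1(a,b)$, and

$$x_u(t)=\int_a^t\Phi(t-\tau)Bu(\tau)d\tau,\qquad\Phi(t)=\sum_{j=0}^\infty\frac{A^jt^{(j+1)\alpha-1}}{\Gamma((j+1)\alpha)}.$$

This formula holds at every $t$, with an absolutely convergent integral, because $u=I^s_{a+}\varphi$ and $\alpha+s=1$.

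**Theorem 3.1.** *Problem* (1.1)–(1.3) *has exactly one solution $u_*$. It is characterized by the condition $J'(u_*)(u-u_*)\ge0$ for all $u\in H$ satisfying* (1.3).

*Proof.* The admissible set contains $0$ and is convex. It is closed because $H$ embeds continuously in $L^2$. The functional $J$ is continuous, quadratic and strongly convex. □

By Fubini's theorem,

$$J'(u_*)v=\int_a^bD^s_{a+}u_*\cdot D^s_{a+}v\,dt+\int_a^bB^T\Psi\cdot v\,dt,\tag{3.1}$$

where

$$\Psi(t)=\Phi(b-t)^T(x_{u_*}(b)-c)+\int_t^b\Phi(\tau-t)^T(x_{u_*}(\tau)-y(\tau))d\tau.$$

On each compact subinterval of $(a,b)$, the function $\Psi$ is Hölder continuous with some exponent $\nu\in(\alpha,1)$. To see this, split $x_{u_*}-y$ into a part vanishing near that subinterval and a part $h\in C^{0,\varepsilon}$, $\varepsilon<s$, with compact support in $(a,b)$. The contribution of the first part is smooth on the subinterval. The contribution $\Psi_1$ of $h$ belongs to $C^{0,\varepsilon}$, vanishes near $b$ and satisfies $\Psi_1=I^\alpha_{b-}(A^T\Psi_1+h)$. Hence $\Psi_1\in C^{0,\alpha+\varepsilon}$ by the Hardy-Littlewood theorem [22, Theorem 3.1].

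**Theorem 3.2.** *The control $u_*$ is continuous on $(a,b)$. The distribution*

$$\lambda=D^{1-\alpha}_{b-}D^{1-\alpha}_{a+}u_*+B^T\Psi$$

*is a locally bounded function on $(a,b)$, and*

$$\lambda(t)\cdot u_*(t)=\min_{z\in M}\lambda(t)\cdot z,\quad t\in(a,b)\text{ a.e.}\tag{3.2}$$

*Moreover, on each open interval $\Omega$ with $\overline\Omega\subset(a,b)$, the control $u_*$ coincides with a solution of* (2.2) *whose forcing is Hölder continuous with some exponent $\nu\in(1-s,1)$.*

*Proof.* Extend $\varphi=D^s_{a+}u_*$ by zero to $\mathbb R$, and let $\bar u$ be its convolution with $t_+^{s-1}/\Gamma(s)$. Then $\bar u=u_*$ on $(a,b)$ and $\|\bar u\|_*\le C\|\varphi\|_{L^2}$. The function $\bar u(\cdot+h)-\bar u$ has Fourier transform $(e^{ih\xi}-1)(i\xi)^{-s}\hat\varphi$. So Plancherel's theorem gives $\mathcal E(\bar u,\bar u)=\|\varphi\|_{L^2}^2$ and

$$\mathcal E(\bar u,\eta)=\int_a^b\varphi\cdot D^s_{a+}\eta\,dt,\qquad\|\eta\|_H^2\le\mathcal E(\eta,\eta)$$

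for $\eta\in C_c^\infty(a,b)$. By density, the same holds for $\eta\in H^s(\mathbb R)$ with compact support in $(a,b)$. In particular, $L\bar u=D^s_{b-}D^s_{a+}u_*$ on $(a,b)$.

Choose $\zeta\in C_c^\infty(a,b)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\overline\Omega$. Put

$$v=\zeta\bar u,\qquad f=-B^T\Psi-L((1-\zeta)\bar u).\tag{3.3}$$

Then $v\in H^s(\mathbb R)$ takes values in $M$, and $f$ has the required Hölder continuity on $\overline\Omega$. Let $X$ be the set of $w\in H^s(\mathbb R)$ equal to $v$ outside $\Omega$. By Theorem 3.1 and (3.1), $v$ is the unique minimizer of $\frac12\mathcal E(w,w)-\int_\Omega f\cdot w$ among the $M$-valued elements of $X$.

We bound the multiplier by penalization, in the spirit of [5]. Let $v_\varepsilon$ minimize

$$\frac12\mathcal E(w,w)-\int_\Omega f\cdot w+\frac1{2\varepsilon}\int_\Omega\operatorname{dist}(w,M)^2$$

over $X$. Then $Lv_\varepsilon=\lambda_\varepsilon+f$ on $\Omega$, where $\lambda_\varepsilon=(\Pi_Mv_\varepsilon-v_\varepsilon)/\varepsilon$ and $\Pi_M$ is the metric projection. Also, $\lambda_\varepsilon\cdot(z-v_\varepsilon)\ge0$ for all $z\in M$.

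Let $N=\sup_\Omega|f|$, let $M'$ be the closed $\varepsilon N$-neighbourhood of $M$, and put $\Theta=\mathrm{id}-\Pi_{M'}$. The map $\Theta$ is Lipschitz, monotone and zero on $M$. Testing the equation with $\Theta(v_\varepsilon)$ and writing $\delta=\operatorname{dist}(v_\varepsilon,M)$, we get

$$0\le\mathcal E(v_\varepsilon,\Theta(v_\varepsilon))\le\int_\Omega\Big(N-\frac\delta\varepsilon\Big)(\delta-\varepsilon N)_+\,dt.$$

Thus $\delta\le\varepsilon N$, that is, $|\lambda_\varepsilon|\le N$.

Comparison with $v$ shows that $(v_\varepsilon)$ is bounded in $H^s$. Along a subsequence, $v_\varepsilon\to v_0$ weakly in $H^s$ and strongly in $L^2$, and $\lambda_\varepsilon\to\lambda_0$ weakly-$*$ in $L^\infty(\Omega)$. The function $v_0$ is $M$-valued, $Lv_0=\lambda_0+f$ on $\Omega$, and $\lambda_0(t)$ is a.e. an inner normal at $v_0(t)$. So $v_0$ solves the constrained minimization problem. Therefore $v_0=v$ and $\lambda_0=\lambda$ on $\Omega$.

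Since $\Omega$ is arbitrary, Lemma 2.1(ii) shows that $u_*$ is continuous on $(a,b)$. Consequently, $v$ is bounded and continuous on $\mathbb R$. □

## 4. REGULARITY FOR AN ARBITRARY CONVEX SET

We adapt the reflection argument used for gradient estimates in [15, Section 3.4]. It will be important that only the oscillation of $f$ enters the estimate.

**Lemma 4.1.** *Let $0\le\mu\le1$, $0<\theta\le1$ and $\theta<2s+\mu$. Let $u$ solve* (2.2) *on $(-1,1)$, and suppose that*

$$|u(t)-u(0)|\le N(1+|t|)^{1+s}\ \text{ on }\mathbb R,\qquad|f(t)-f(\tau)|\le N|t-\tau|^\mu\ \text{ on }(-1,1).$$

*Then $|u(t)-u(\tau)|\le CN|t-\tau|^\theta$ on $[-\frac12,\frac12]$, where $C$ depends only on $s,\mu,\theta$.*

*Proof.* Translate $M$ by $-u(0)$ and truncate $u$. Fix $|t_0|\le\frac12$ and put $Z(t)=u(t_0+t)-u(t_0-t)$. This function is odd, has compact support and is bounded by $CN$. Inner normals satisfy $(\lambda(t)-\lambda(\tau))\cdot(u(t)-u(\tau))\le0$. Therefore

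$$Z\cdot LZ\le CNt^\mu|Z|\quad\text{a.e. on }(0,\tfrac12).\tag{4.1}$$

From $\arctan t=\int_0^\infty e^{-\xi}\xi^{-1}\sin(t\xi)\,d\xi$ we obtain

$$L\arctan t=\Gamma(2s)(1+t^2)^{-s}\sin(2s\arctan t)>0\quad\text{for }t>0.$$

The function $h(t)=\sum_{j\ge0}2^{-j(2s+\mu)}\arctan(2^jt)$ is bounded, odd, increasing, and smooth outside $0$. It satisfies $h(t)\le Ct^\theta$ for $t>0$. Keeping only a term with $1\le2^jt\le2$, we see that $Lh(t)\ge t^\mu/C$ on $(0,1]$.

Let $\varepsilon>0$ and assume $Z\not\equiv0$. The function $|Z|/(h+\varepsilon)$ attains its maximum $\Lambda$ over $[0,\infty)$ at some $t_1>0$. If $t_1\ge\frac12$, then $\Lambda\le CN$.

If $t_1<\frac12$, put $z=Z\cdot Z(t_1)/|Z(t_1)|$. Near $t_1$, the function $LZ$ is bounded and $Z/|Z|$ is continuous. So (4.1) and Lemma 2.3 give $Lz(t_1)\le CNt_1^\mu$. The odd function $w=\Lambda(h+\varepsilon\operatorname{sgn})-z$ is nonnegative on $(0,\infty)$ and vanishes at $t_1$. Hence

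$$Lw(t_1)=-c_s\int_0^\infty w(\tau)\big(|t_1-\tau|^{-1-2s}-(t_1+\tau)^{-1-2s}\big)d\tau\le0.$$

As $L\operatorname{sgn}>0$ on $(0,\infty)$, we get $\Lambda Lh(t_1)\le CNt_1^\mu$, and again $\Lambda\le CN$.

Letting $\varepsilon\to0$, we conclude that $|Z(t)|\le CNt^\theta$ for $t>0$. □

**Theorem 4.2.** *For every closed convex set $M\ni0$, the optimal control $u_*$ is locally Lipschitz on $(a,b)$. If $\alpha<\frac12$, then $u_*\in C^{1,1-2\alpha}_{loc}(a,b)$.*

*Proof.* By Theorem 3.2 we may apply Lemma 4.1, after an affine change of time, with $\mu=\nu$ and $\theta=1$. The second assertion follows from Lemma 2.1(ii). □

## 5. GROWTH NEAR THE VERTEX OF A CONE

In this section and the next, we fix $\kappa\in[0,1)$ and $\nu\in(1-s,1)$, and put

$$\gamma=1+s-\frac1\pi\arcsin(\kappa\sin\pi s).\tag{5.1}$$

Thus $\max(1,2s)<\gamma\le1+s<2s+\nu$ and $S(\gamma)=\kappa$.

For a closed convex cone $K$, let $\mathcal S(K,N)$ be the set of solutions $u:\mathbb R\to K$ of the obstacle problem for $K$ on $(-1,1)$ such that, for some $f_0\in\mathbb R^m$,

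$$|u(t)-u(0)|\le N(1+|t|)^\gamma\ \text{ on }\mathbb R,\qquad|f(t)-f_0|\le N|t|^\nu\ \text{ on }(-1,1).\tag{5.2}$$

No bound on $f_0$ or on $\|\lambda\|_{L^\infty}$ is prescribed. Since $K$ is a cone, for a.e. $t\in(-1,1)$,

$$\lambda(t)\cdot u(t)=0,\qquad\lambda(t)\cdot z\ge0\quad\text{for all }z\in K.\tag{5.3}$$

We shall exploit (5.3) by comparing $\lambda(t)$ with an average of $\lambda$ over $[0,t]$. The device is related to the multipliers of Zames and Falb [24] in the theory of absolute stability.

Let $p$ be the multiple of $(\tau(1-\tau))_+^s$ with integral $1$. By Getoor's formula [14], $Lp$ is a positive constant on $(0,1)$. Outside $[0,1]$,

$$Lp(\tau)=-c_s\int_0^1p(\xi)|\tau-\xi|^{-1-2s}d\xi,$$

which has integrable singularities of order $s$ at $0$ and $1$. The Fourier transform of $Lp$ tends to zero at infinity, so no part of $Lp$ is concentrated at these two points. Hence $Lp\in L^1(\mathbb R)$ and $\int Lp=0$. Define

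$$k(\tau)=c_s|1-\tau|^{-1-2s}+Lp(\tau).$$

For $\tau\notin[0,1]$ we have $k(\tau)=c_s\int_0^1p(\xi)\big(|\tau-1|^{-1-2s}-|\tau-\xi|^{-1-2s}\big)d\xi$. Therefore

$$k>0\ \text{ on }(0,\infty)\setminus\{1\},\qquad k<0\ \text{ on }(-\infty,0),\qquad|k(\tau)|\le C|\tau|^{-2-2s}\ \text{ for }|\tau|\ge2.\tag{5.4}$$

For an even function $\omega$ and $t>0$, put

$$P_\kappa\omega(t)=t^{-2s}\Big(\mathrm{p.v.}\!\int_0^\infty(\omega(t)-\omega(t\tau))k(\tau)d\tau+\int_{-\infty}^0(\omega(t)+\kappa\omega(t\tau))k(\tau)d\tau\Big).$$

**Lemma 5.1.** (i) *Let $z$ be bounded and $t>0$. Suppose that $Lz$ is integrable near $[0,t]$ and that the principal value $Lz(t)$ exists. Then*

$$Lz(t)-\int_0^1Lz(t\tau)p(\tau)d\tau=t^{-2s}\,\mathrm{p.v.}\!\int_{\mathbb R}(z(t)-z(t\tau))k(\tau)d\tau.\tag{5.5}$$

(ii) *If $s<\beta<1+2s$ and $\beta\ne2s$, then $P_\kappa(|t|^\beta)=q(\beta)t^{\beta-2s}$, where $q(\beta)$ is a positive multiple of $S(\beta)-\kappa$.*

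*Proof.* Mollifying $z$ and passing to the limit, we get $\int_0^1Lz(t\tau)p(\tau)d\tau=t^{-2s}\int z(t\tau)Lp(\tau)d\tau$. Together with $\int Lp=0$, this proves (i).

For (ii), apply (5.5) to $(t_+^\beta-\kappa t_-^\beta)\mathbf 1_{|t|<R}$ and let $R\to\infty$. On the left, the constant terms of Lemma 2.2 cancel. On the right, we use the decay in (5.4). The result is

$$q(\beta)=(S(\beta)-\kappa)\,d(\beta)\Big(\int_0^1\tau^{\beta-2s}p(\tau)d\tau-1\Big).$$

The last two factors both have the sign of $2s-\beta$. □

The following estimate is the core of the paper. Its last hypothesis leaves some room for curved constraint sets. For polyhedra, the case $\kappa_0(K)\le\kappa$ would suffice.

**Theorem 5.2.** *Let $K$ be a pointed closed convex cone, $u\in\mathcal S(K,N)$ and $\kappa_0(K)\le\kappa+N|u(0)|$. Then*

$$|u(t)|\le C\big(|u(0)|+|t|^\gamma\big),\quad t\in\mathbb R,$$

*where $C$ depends only on $s,\kappa,\nu,N$.*

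*Proof.* Since $S(\min(1,2s))=1$, we can choose $s<\beta<\theta<\min(1,2s)$ with $S(\beta)>\kappa$. For $\bar\beta=2s+\nu$ we have $S(\bar\beta)<0$. By Lemma 5.1,

$$q(\beta)>0,\qquad q(\gamma)=0,\qquad q(\bar\beta)<0.$$

Let $t_*\in(0,\frac12)$ be a small constant, to be fixed below. Consider any $r\in(0,t_*]$ with $|u(0)|\le r^\gamma$. Put $U(r)=\max_{[-r,r]}|u|$ and $\kappa'=\kappa+Nr^\gamma$, so that $\kappa_0(K)\le\kappa'$.

*Step 1: a barrier.* Let

$$\omega_1(t)=1+C_1|t/r|^\beta,\qquad\omega_2(t)=2|t|^\gamma-\min(|t|,1)^{\bar\beta}.$$

Note that $|t|^\gamma\le\omega_2(t)\le2|t|^\gamma$. Replacing $\kappa$ by $\kappa'$ changes the three values of $q$ by $O(r^\gamma)$. By (5.4), replacing $|t|^{\bar\beta}$ by $\min(|t|,1)^{\bar\beta}$ changes the value of $P_{\kappa'}$ at $t\le\frac12$ by at most

$$Ct^{-2s}\int_{1/t}^\infty(t\tau)^{\bar\beta}\tau^{-2-2s}d\tau\le Ct.$$

For $r\le t\le t_*$ we have $r^\gamma\le t$, and so

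$$P_{\kappa'}\omega_1(t)\ge t^{-2s}\big(C_1(q(\beta)-Ct_*)(t/r)^\beta-C\big),\qquad P_{\kappa'}\omega_2(t)\ge|q(\bar\beta)|t^\nu-Ct.$$

Fix $t_*$ and then $C_1$, independently of $r$, so that $P_{\kappa'}\omega_1\ge0$ and $P_{\kappa'}\omega_2\ge\frac12|q(\bar\beta)|t^\nu$ on $[r,t_*]$. By (5.2), for a large constant $C_2$ the function $\omega=U(r)\omega_1+C_2\omega_2$ satisfies

$$|u|\le\omega\ \text{ for }|t|\le r\text{ and for }|t|\ge t_*,\qquad P_{\kappa'}\omega(t)\ge2Nt^\nu\ \text{ on }[r,t_*].\tag{5.6}$$

*Step 2: $|u|\le\omega$ on $\mathbb R$.* Suppose not. Then there are $\Lambda>1$ and $t_1$ with $r<|t_1|<t_*$ such that $|u|\le\Lambda\omega$ on $\mathbb R$, with equality at $t_1$. Reversing time if necessary, we assume $t_1>0$. Put $e=u(t_1)/|u(t_1)|$ and $z=e\cdot u$. Since $e$ and all values of $u$ belong to $K$,

$$-\kappa'\Lambda\omega\le z\le\Lambda\omega\ \text{ on }\mathbb R,\qquad z(t_1)=\Lambda\omega(t_1).\tag{5.7}$$

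By (5.3), near $t_1$ we have $e\cdot\lambda(t)=(e-u(t)/|u(t)|)\cdot\lambda(t)$. This tends essentially to $0$ as $t\to t_1$, because $\lambda$ is bounded. Lemma 2.3 therefore gives

$$Lz(t_1)\le e\cdot f_0+Nt_1^\nu.$$

On the other hand, $e\cdot\lambda\ge0$ a.e., so $Lz\ge e\cdot f_0-Nt_1^\nu$ a.e. on $(0,t_1)$. Hence the left side of (5.5) at $t_1$ is at most $2Nt_1^\nu$.

On the right side of (5.5), use the upper bound in (5.7) where $k>0$ and the lower bound where $k<0$. By (5.4) and (5.6), that side is at least $\Lambda P_{\kappa'}\omega(t_1)>2Nt_1^\nu$. This is a contradiction.

*Step 3: a bound for $U(r)$.* Let $R\ge2$ and $Rr\le1$. By Step 2 and (5.2), the function $t\mapsto u(Rrt)$ satisfies the hypotheses of Lemma 4.1 with $\mu=0$ and with $C(U(r)R^\beta+(Rr)^\gamma)$ in place of $N$. Applying that lemma on $|t|\le1/R$, we obtain

$$U(r)\le|u(0)|+CR^{\beta-\theta}U(r)+CR^{\gamma-\theta}r^\gamma.$$

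Fix $R$ so that $CR^{\beta-\theta}\le\frac12$. Then $U(r)\le Cr^\gamma$ whenever $|u(0)|\le r^\gamma$ and $r\le\min(t_*,1/R)$. For larger $r$ with $|u(0)|\le r^\gamma$, the same bound follows from (5.2). The choice $r=\max(|t|,|u(0)|^{1/\gamma})$ gives the assertion. □

## 6. REGULARITY FOR POLYHEDRAL CONES

A polyhedral cone $K$ has finitely many tangent cones $T_K(z)=K+\mathbb Rz$, and it coincides with $T_K(z)$ near $z$. A tangent cone of a tangent cone of $K$ is again a tangent cone of $K$.

We call $\rho>0$ a *separation constant* of $K$ if the following holds for each tangent cone $K'$ of $K$, with $E=\operatorname{lin}K'$. For every $z\in K'\setminus E$ there is $z'\in K'\setminus E$ such that $K'$ coincides with $T_{K'}(z')$ in the open ball with centre $z$ and radius $\rho\operatorname{dist}(z,E)$.

Such a constant exists by Lebesgue's covering lemma, applied to the set of unit vectors of $K'\cap E^\perp$. It is inherited by $K_0$ and by the tangent cones of $K$. If $G$ is an invertible matrix, then $\rho/(|G||G^{-1}|)$ is a separation constant of $GK$.

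**Theorem 6.1.** *Let $K\subset\mathbb R^m$ be a polyhedral cone with separation constant $\rho$. Let $u\in\mathcal S(K,N)$, and suppose that*

$$\kappa_0(T_K(z))\le\kappa+N|z-u(0)|\quad\text{for all }z\in K.\tag{6.1}$$

*Then there is $\ell\in\mathbb R^m$ such that $|\ell|\le C$ and*

$$|u(t)-u(0)-\ell t|\le C|t|^\gamma,\quad t\in\mathbb R,$$

*where $C$ depends only on $m,s,\kappa,\nu,N,\rho$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial.

Assume first that $E=\operatorname{lin}K\ne\{0\}$, and write $u=u_1+u_2$ with $u_1\in E$ and $u_2\in E^\perp$. Inner normals to $K$ are orthogonal to $E$, so Lemma 2.4 applies to $u_1$. The function $u_2$ belongs to $\mathcal S(K_0,N)$ in the space $E^\perp$. It satisfies (6.1) for $K_0$, as one sees by applying (6.1) to $z+u_1(0)$ with $z\in K_0$. The induction hypothesis settles this case.

Now let $K$ be pointed. By (6.1) with $z=0$, Theorem 5.2 applies. If $u(0)=0$, it gives the assertion with $\ell=0$. Otherwise, put $r=\min(1,|u(0)|^{1/\gamma})$. Then

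$$|u(t)-u(0)|\le C(r+|t|)^\gamma,\quad t\in\mathbb R,$$

by Theorem 5.2 if $r<1$, and by (5.2) if $r=1$. Since $2s+\nu>\gamma$, the function $\tilde u(t)=r^{-\gamma}u(rt)$ belongs to $\mathcal S(K,C)$. It satisfies (6.1), because $T_K(z)=T_K(r^\gamma z)$. Moreover, $|\tilde u(0)|\ge1$.

In the ball with centre $\tilde u(0)$ and radius $\rho$, the cone $K$ therefore coincides with a tangent cone $K'\supset K$ that is not pointed. By Lemma 4.1 with $\mu=0$, the function $\tilde u$ maps $[-\delta,\delta]$ into this ball, for some $\delta\in(0,\frac12]$ depending only on the listed parameters. Hence $\tilde u(\delta\,\cdot)\in\mathcal S(K',C)$.

Condition (6.1) holds for $K'$ inside the ball, where the tangent cones of $K$ and $K'$ agree. Outside the ball it holds once $N\ge1/\rho$. So the first case applies to $\tilde u(\delta\,\cdot)$ and gives a vector $\tilde\ell$. Scaling back, we obtain the assertion with $\ell=r^{\gamma-1}\tilde\ell/\delta$. □

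## 7. REGULARITY FOR CONVEX SETS WITH CORNERS

We first state the main result for the obstacle problem itself.

**Theorem 7.1.** *Let $M$ be a closed convex set with corners such that $\kappa(M)<1$, and let $\gamma$ be given by* (5.1) *with $\kappa=\kappa(M)$. If $v$ solves* (2.2) *on $\Omega$ and $f\in C^{0,\nu}(\Omega)$ for some $\nu\in(1-s,1)$, then $v\in C^{1,\gamma-1}_{loc}(\Omega)$.*

*Proof.* Fix $\bar t\in\Omega$, and let $V,F,K$ be as in the definition of a set with corners at $v(\bar t)$. After shrinking $V$, we may assume that $F^{-1}$ is Lipschitz on $F(V)$ and that $F$ extends to a $C^3$ map on $\mathbb R^m$ with compact support.

Put $\mu=\max(1,2s)$. Multiplying $v$ by a cut-off function equal to $1$ near $\bar t$ changes $f$ there by a smooth function. So, by Lemmas 4.1 and 2.1(ii), we may shrink $\Omega$ and assume that $v$ has compact support and is Lipschitz on $\mathbb R$, and of class $C^{1,\mu-1}$ if $\mu>1$.

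*Step 1: the equation for $F(v)$.* Write $\Delta(t,h)=v(t+h)-v(t)$ and

$$W(t,h)=F(v(t+h))-F(v(t))-DF(v(t))\Delta(t,h).$$

By mollifying $v$, we see that, on $\Omega$,

$$L(F(v))=DF(v)Lv-c_s\int_{\mathbb R}W(\cdot,h)|h|^{-1-2s}dh.\tag{7.1}$$

Let $\max(\nu,\mu-1)\le\nu'<1$ and $|t-t'|\le1$. For $|h|\le1$,

$$|\Delta(t,h)-\Delta(t',h)|\le C\min\big(|t-t'||h|^{\mu-1},|h||t-t'|^{\mu-1}\big)\le C|t-t'|^{\nu'}|h|^{\mu-\nu'}.$$

By Taylor's formula, it follows that

$$|W(t,h)-W(t',h)|\le C\big(h^2+|h|^{1+\mu-\nu'}\big)|t-t'|^{\nu'}.$$

For $|h|>1$, the left side is at most $C|t-t'|$. Since $1+\mu-\nu'>2s$, the integral in (7.1) is Hölder continuous with exponent $\nu'$.

Let $Y=\zeta F(v)$, where $\zeta\ge0$ is smooth, equals $1$ near $\bar t$, and has compact support in $\Omega\cap v^{-1}(V)$. Then $Y$ is a bounded Lipschitz function with values in $K$. Near $\bar t$,

$$LY=DF(v)\lambda+f_1,\qquad f_1\in C^{0,\nu}.$$

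*Step 2: freezing the coefficients.* For $t_0$ close to $\bar t$, put $G=DF(v(t_0))^{-1}$ and $Q(t)=G\,DF(v(t))$. Then $|Q(t)-I|\le C|t-t_0|$. Since $T_{GK}(GY(t))=Q(t)T_M(v(t))$, the vector $\tilde\lambda=(Q^T)^{-1}\lambda$ is an inner normal to $GK$ at $GY(t)$. We have

$$L(GY)=\tilde\lambda+\tilde f,\qquad\tilde f=Gf_1+\big(Q-(Q^T)^{-1}\big)\lambda.$$

As $\lambda$ is bounded, $|\tilde f(t)-Gf_1(t_0)|\le C|t-t_0|^\nu$. Hence $u(t)=GY(t_0+\delta t)$ belongs to $\mathcal S(GK,N)$, with $\delta>0$ and $N$ independent of $t_0$. The cones $GK$ have a common separation constant.

It remains to check (6.1). If $w=F(z)$ with $z\in M\cap V$, then $T_{GK}(Gw)=G\,DF(z)T_M(z)$. By (2.1),

$$\kappa_0(T_{GK}(Gw))\le\kappa(M)+C|z-v(t_0)|\le\kappa(M)+C|Gw-u(0)|.$$

If $w\in K\setminus F(V)$, then $|Gw-u(0)|$ is bounded below by a positive constant, and (6.1) holds after enlarging $N$.

Theorem 6.1 now shows that $Y$ is differentiable at every $t_0$ near $\bar t$, and that

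$$|Y(t)-Y(t_0)-Y'(t_0)(t-t_0)|\le C|t-t_0|^\gamma$$

with $C$ independent of $t_0$. Combining this with the same inequality with $t$ and $t_0$ interchanged, we get $|Y'(t)-Y'(t_0)|\le2C|t-t_0|^{\gamma-1}$. Thus $v=F^{-1}(Y)$ is of class $C^{1,\gamma-1}$ near $\bar t$. □

Theorems 3.2 and 7.1 yield the result announced in the Introduction.

**Theorem 7.2.** *Let $\alpha\in(0,1)$, and let $y\in L^2$ be locally Hölder continuous on $(a,b)$. Let $M\ni0$ be a closed convex set with corners such that $\kappa(M)<1$, for instance a polyhedron or a compact convex set with corners. Then the solution $u_*$ of* (1.1)–(1.3) *belongs to $C^{1,\sigma}_{loc}(a,b)$, where*

$$\sigma=1-\alpha-\frac1\pi\arcsin\big(\kappa(M)\sin\pi\alpha\big).$$

**Remark 7.3.** For boxes and for convex bodies with $C^3$ boundary, $\kappa(M)=0$ and $\sigma=1-\alpha$. For a regular hexagon, $\kappa(M)=\frac12$, which gives $\sigma=\frac13$ when $\alpha=\frac12$.

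## 8. SHARPNESS OF THE EXPONENTS

**Theorem 8.1.** *Let $\alpha\in(0,1)$, $t_0\in(a,b)$, and let $M\ni0$ be a polyhedron that is not a linear subspace. Take $n=m$, $A=0$ and $B=I$. There exist $c\in\mathbb R^m$ and $y\in C^\infty[a,b]$ such that, near $t_0$,*

$$u_*(t)=z_0+(t-t_0)_+^{1+\sigma}v_++(t-t_0)_-^{1+\sigma}v_-,$$

*where $\sigma$ is given by* (1.4) *and $z_0,v_+,v_-$ are constant vectors with $v_+\ne0$. In particular, $u_*\notin C^{1,\sigma'}_{loc}(a,b)$ for every $\sigma'>\sigma$.*

*Proof.* Assume $t_0=0$, and write $\kappa=\kappa(M)$ and $\gamma=1+\sigma$. Choose $z_0\in M$ such that $K=T_M(z_0)$ is not a subspace and $\kappa_0(K)=\kappa$. If $\kappa>0$, take unit vectors $v_\pm\in K_0$ with $v_+\cdot v_-=-\kappa$. If $\kappa=0$, take any unit vector $v_+\in K_0$ and $v_-=0$. The vectors $n_\pm=v_\mp+\kappa v_\pm$ satisfy

$$n_\pm\cdot v_\pm=0,\qquad n_\pm\cdot z\ge0\quad\text{for all }z\in K.\tag{8.1}$$

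For $\kappa=0$ this is immediate. For $\kappa>0$ it is the first-order condition for a pair of maximal angle (cf. [17]). Indeed, for $z\in K_0$ the function $\varepsilon\mapsto v_\mp\cdot(v_\pm+\varepsilon z)+\kappa|v_\pm+\varepsilon z|$ is nonnegative for $\varepsilon\ge0$, vanishes at $0$, and has derivative $n_\pm\cdot z$ there. Also, $n_\pm\perp\operatorname{lin}K$.

Put

$$u=\zeta\,(z_0+t_+^\gamma v_++t_-^\gamma v_-),\qquad\lambda_0=|d(\gamma)|\big(t_+^{\gamma-2s}n_++t_-^{\gamma-2s}n_-\big),$$

where $\zeta\in C^\infty_c(a,b)$, $0\le\zeta\le1$ and $\zeta=1$ near $0$. If the support of $\zeta$ is small, then $u$ is admissible. By Lemma 2.2 and the equality $S(\gamma)=\kappa$, the function $Lu-\lambda_0$ is smooth near $0$. Define

$$\lambda=\zeta_1\Big(1-\frac{t^2}{(\gamma-2s+1)(\gamma-2s+2)}\Big)\lambda_0,$$

where $\zeta_1$ is a similar cut-off function supported in $\{\zeta=1\}\cap(-1,1)$. By (8.1), $\lambda(t)$ is an inner normal to $M$ at $u(t)$ for every $t$.

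Near $0$ we have $\lambda''=\lambda_0''-\lambda_0$ in the sense of distributions. Hence

$$h=(\lambda-Lu)''+Lu$$

is smooth on $\mathbb R$. It is $O(|t|^{-1-2s})$ at infinity, together with all its derivatives.

Let $x=x_u=I^\alpha_{a+}u$ and $\varphi=D^s_{a+}u$, so that $x'=\varphi$. Let $I^s_-$ be the right fractional integral on the whole line. Comparing Fourier symbols, we find $\varphi=I^s_-Lu$. Put

$$\chi=I^s_-(\lambda-Lu),\qquad y=x+\chi',\qquad c=x(b)-\chi(b).$$

Then $y'=I^s_-h$, so $y$ is smooth. Also, $\chi+\varphi=I^s_{b-}\lambda$ on $[a,b]$.

For $v=I^s_{a+}\psi\in H$ we have $x_v(t)=\int_a^t\psi$. Therefore

$$J'(u)v=\int_a^b\Big(\chi(b)-\int_t^b\chi'(\tau)d\tau+\varphi(t)\Big)\cdot\psi(t)\,dt=\int_a^bI^s_{b-}\lambda\cdot\psi\,dt=\int_a^b\lambda\cdot v\,dt.$$

Thus $J'(u)(w-u)\ge0$ for all admissible $w$, and $u=u_*$ by Theorem 3.1. □

Theorems 7.2 and 8.1 tell us exactly when the scalar exponent survives.

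**Corollary 8.2.** *Let $\alpha\in(0,1)$ and let $M\ni0$ be a polyhedron. The solutions of all problems* (1.1)–(1.3) *with smooth $y$ belong to $C^{1,1-\alpha}_{loc}(a,b)$ if and only if $\kappa(M)=0$.*

**Remark 8.3.** If $\kappa(M)=0$, then no dihedral angle of $M$ is obtuse. By a theorem of Coxeter [9], a bounded polyhedron with nonempty interior and no obtuse dihedral angle is a product of simplices. So the scalar exponent fails for every other bounded polyhedron with nonempty interior.

For regular polygons with many sides, $\kappa(M)$ approaches $1$ and $\sigma$ approaches $\max(0,1-2\alpha)$. Hence no Hölder exponent better than those of Theorem 4.2 is valid for all convex sets. In the range of orders considered in [16], even continuity of the derivative can fail.

**Theorem 8.4.** *Let $\alpha\in(\frac12,1)$, and let $M\ni0$ be a compact convex subset of $\mathbb R^2$ with nonempty interior, whose corner points are dense in $\partial M$. Take $n=2$, $A=0$, $B=I$ and $c=0$. Then $u_*\notin C^1(a,b)$ for some $y\in C^\infty[a,b]$.*

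*Proof.* Let $\Omega_0$ be the middle third of $(a,b)$. Choose $e\in C_c^\infty((a,b),\mathbb R^2)$ that has length $1$ on $\Omega_0$ and takes two opposite values there. Put $y=-\Lambda D^\alpha_{b-}e$, with $\Lambda$ large.

As $M$ is bounded, $x_{u_*}$ is bounded independently of $\Lambda$. The inequality $J(u_*)\le J(0)$ then gives $\|u_*\|_H^2\le C\Lambda$. Take an interval $\Omega$ with $\overline\Omega_0\subset\Omega$ and $\overline\Omega\subset(a,b)$, and let $v,f$ be as in (3.3). Then

$$f=-\Lambda e+O(\Lambda^{1/2})\quad\text{in }C^{0,\alpha}(\overline\Omega).$$

By Lemma 4.1 with $\mu=\alpha$ and $\theta=1$, the function $v$ has Lipschitz constant at most $C\Lambda$ near $\overline\Omega_0$. Since $2s<1$, on $\Omega_0$ we have

$$|Lv|\le C\int_{\mathbb R}\min(\Lambda|h|,1)|h|^{-1-2s}dh\le C\Lambda^{2s}.$$

Thus $\lambda/\Lambda\to e$ in $L^\infty(\Omega_0)$ as $\Lambda\to\infty$. For large $\Lambda$, condition (3.2) and continuity show that $u_*(\Omega_0)\subset\partial M$. They also show that $u_*$ is not constant on $\Omega_0$, because $M$ has positive width in every direction.

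If $u_*$ were of class $C^1$, it would traverse some arc of $\partial M$ with nonvanishing velocity. This arc contains a corner point $z$. But the velocity of a differentiable curve in $M$ passing through $z$ lies in $\operatorname{lin}T_M(z)=\{0\}$, a contradiction. □
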